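# Global Convergence of a Cross-Correlation Neural Network at Every Fixed Learning Rate Below One

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feng, Zhang, and Bao introduced a nonquadratic criterion (NQC) whose gradient flow finds the principal singular subspace of a cross-correlation matrix. Their convergence theorem concerns the limit of a vanishing learning rate. This paper treats the discrete algorithm. For every fixed rate $0<\eta<1$ and almost every initial state, the weights converge exponentially to orthonormal bases of the principal singular subspace. This holds for any number of components if the two networks are updated in turn, or are updated in parallel and orthonormalized. For one component it also holds for the unmodified parallel rule. The bound 1 is sharp, and the bound on the convergence factor depends only on $\eta$ and the relative singular value gap. For the unmodified parallel rule with several components, we obtain an explicit domain of attraction. The main tools are a criterion defined on pairs of states and a bound on the number of sign changes of the output correlation.

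**Index Terms**—Cross-correlation neural network, discrete-time dynamics, global convergence, learning rate, nonquadratic criterion (NQC), singular value decomposition (SVD).

## I. INTRODUCTION

The features shared by two data streams are described by the leading singular vectors of their cross-correlation matrix. Diamantaras and Kung [1] showed that two coupled linear networks can learn these vectors. Feng, Zhang, and Bao [2] proposed the NQC so that the learning rate could be chosen without knowing the matrix. Their Theorem 5.1 states that the gradient flow of the NQC reaches the principal singular subspace (PSS) with probability one. Their recommendation of a fixed rate just below $0.5$ rests on simulations and on a discretization of the equation for the Gram matrices.

The passage from a flow to a fixed rate is a known difficulty. For the one-stream algorithm of Miao and Hua [3], Hua and Chen [4] posed convergence for all rates in $(0,1)$ as an open problem. The discrete dynamics of a different SVD algorithm, the cross-coupled Hebbian rule, are studied in [5]. Among recent results with a data-independent step, Jedra and Shah [6] prove global linear convergence, with iteration counts, for a preconditioned gradient method with step $1/2$. Their theorem treats one vector of a positive semidefinite matrix at a time. Li *et al.* [7] analyze scaled gradient descent from a Nyström initialization. These results do not cover the NQC, where the inverted matrix $U^TCV$ is nonsymmetric and its determinant can change sign in one step (Example 1).

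We prove global convergence of the discrete NQC algorithm for all $0<\eta<1$ in the three settings named in the abstract. The results improve Theorem 5.1 of [2] in three ways: 1) the rate is fixed and ranges up to the stability limit; 2) no positivity is required of the initial matrix $U^TCV$; and 3) the convergence is exponential, with an explicit factor. Throughout, the cross-correlation matrix is fixed, as it is in that theorem.

## II. PRELIMINARIES

### A. Notations and Facts

- $C$: a real $M\times N$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros.
- $r$: the number of components. As in [2], we assume $\sigma_r>\sigma_{r+1}$. Other singular values may coincide.
- $\rho=\sigma_{r+1}/\sigma_r$ and $a=1-\eta$, where $0<\eta<1$ unless stated otherwise.
- $[U]$: the column space of $U$.
- $\bar U=U(U^TU)^{-1/2}$: the orthonormal polar factor of $U$.
- $\mathcal G$: the compact manifold of pairs of $r$-dimensional subspaces of $\mathbb R^M$ and $\mathbb R^N$, with its usual Riemannian distance $d$.
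- $\wedge A$: the $r$th compound of $A$, formed from its $r\times r$ minors.
- $\kappa,\kappa'$: positive constants independent of the iteration number.

A fixed point is called *unstable* if the derivative of the map there has an eigenvalue of modulus greater than one.

**Fact 2.1 (Cauchy–Binet):** We have $\det(U^TCV)=(\wedge U)^T(\wedge C)(\wedge V)$. The spectral norm of $\wedge C$ is $\sigma_1\cdots\sigma_r$.

The next two facts are versions of standard arguments from [8] and [9].

**Fact 2.2:** Let $F$ be real analytic on an open subset of an analytic Riemannian manifold, and let $y_k$ remain in a compact part of that subset. If numbers $\epsilon_k\ge0$ satisfy
$$F(y_{k+1})-F(y_k)\ge\kappa\epsilon_k^2,\qquad \|\nabla F(y_k)\|\le\kappa'\epsilon_k,$$
then $\sum_k\epsilon_k<\infty$.

**Fact 2.3:** Consider a smooth map from an open subset of full measure of a manifold into that manifold, with derivative nonsingular almost everywhere. Then preimages of null sets are null. In particular, almost every orbit is defined for all time. The points whose orbits converge to an unstable fixed point form a null set.

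*Proof:* See Appendix A.

### B. The PSS and the NQC

On $\Omega=\{(U,V)\in\mathbb R^{M\times r}\times\mathbb R^{N\times r}:\det(U^TCV)\ne0\}$, let
$$J(U,V)=-\ln|\det(U^TCV)|+\tfrac12\left(\|U\|_F^2+\|V\|_F^2\right).\tag{1}$$
On the smaller domain $U^TCV>0$, this is the NQC of [2]. With $S=U^TCV$, its stationary points are the points of $\Omega$ where
$$CV=US,\qquad C^TU=VS^T.\tag{2}$$
These equations force $U^TU=V^TV=I$. A stationary point is *principal* if $[U]$ and $[V]$ are the left and right singular subspaces for $\sigma_1,\dots,\sigma_r$.

Put $\bar S=\bar U^TC\bar V$ and define
$$\delta=\frac{|\det\bar S|}{\sigma_1\cdots\sigma_r},\qquad X=C\bar V\bar S^{-1}-\bar U,\qquad Y=C^T\bar U\bar S^{-T}-\bar V.\tag{3}$$
The *alignment* $\delta\le1$ is a function on $\mathcal G$. We have $\bar U^TX=0$ and $\bar V^TY=0$, and $(X,Y)$ represents the Riemannian gradient of $\ln\delta$. Nonprincipal stationary points have $\delta\le\rho$. A related determinantal measure of progress is used in [10].

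## III. A TWO-STATE CRITERION FOR THE PSS

A parallel step can decrease $\delta$, so we measure progress on two consecutive states. This idea comes from the theory of synchronous threshold networks [11]. The criterion suited to the NQC is the following.

Represent $x,x'\in\mathcal G$ by orthonormal bases $(U,V)$ and $(U',V')$. Put $K_U=I-aUU^T>0$, and define
$$\Psi(x,x')=\ln\frac{\det(U'^TCV)^2}{\det(U'^TK_UU')}+\ln\frac{\det(U^TCV')^2}{\det(V'^TK_VV')}.\tag{4}$$
This function does not depend on the bases, and it is analytic where it is finite. Its denominators depend only on principal angles, so $\Psi(x,x')=\Psi(x',x)$.

Let $D\subset\mathcal G$ be the open set of full measure on which $CV$ and $C^TU$ have rank $r$. If $\Psi(x,x')$ is finite, then $x,x'\in D$. On $D$, define
$$T(x)=\left([K_U^{-1}CV],\ [K_V^{-1}C^TU]\right).\tag{5}$$

**Lemma 3.1:** For $x\in D$, the value $\Psi(x,Tx)$ is finite. There is $\kappa>0$ such that, for all $x\in D$ and $x'\in\mathcal G$,
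$$\Psi(x,Tx)-\Psi(x,x')\ge\kappa\,d(x',Tx)^2.\tag{6}$$

Thus iterating $T$ is alternating maximization of $\Psi$. Such a process could end in a cycle of period two. The next theorem shows that no such cycle is a local maximum.

**Theorem 3.1:** If $Tx=x'$, $Tx'=x$, and $x\ne x'$, then $(x,x')$ is a stationary point of $\Psi$ at which the Hessian has a positive eigenvalue. Moreover, $x$ is an unstable fixed point of $T^2$.

*Proof of Lemma 3.1 and Theorem 3.1:* See Appendix B.

## IV. NQC LEARNING ALGORITHMS

The gradient steps of (1) for the left and right networks are
$$\mathcal L(U,V)=aU+\eta\,CV(U^TCV)^{-1},\qquad \mathcal R(U,V)=aV+\eta\,C^TU(V^TC^TU)^{-1}.$$

### A. Parallel Implementation

The batch rule (11) of [2], with $C$ fixed, is
$$U_{k+1}=\mathcal L(U_k,V_k),\qquad V_{k+1}=\mathcal R(U_k,V_k).\tag{7}$$

### B. Serial Implementation

Here the right network uses the new left weights:
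$$U_{k+1}=\mathcal L(U_k,V_k),\qquad V_{k+1}=\mathcal R(U_{k+1},V_k).\tag{8}$$

### C. Orthonormalized Parallel Implementation

The flow in [2] preserves orthonormality, whereas (7) does not. To retain this property, replace the initial state by $(\bar U_0,\bar V_0)$ and use
$$U_{k+1}=\overline{\mathcal L(U_k,V_k)},\qquad V_{k+1}=\overline{\mathcal R(U_k,V_k)}.\tag{9}$$
For orthonormal $U$ we have $\mathcal L(U,V)S=(aUU^T+\eta I)CV=\eta K_U^{-1}CV$, and similarly for $V$. Hence the subspaces generated by (9) obey $x_{k+1}=T(x_k)$.

All three rules discretize the flow of [2]. Each needs one product with $C$, one with $C^T$, and $O((M+N)r^2)$ further operations per step.

## V. GLOBAL CONVERGENCE ANALYSIS

**Theorem 5.1:** Let $\sigma_r>\sigma_{r+1}$ and $0<\eta<1$. Consider

- (a) the serial rule (8), for any $r$;
- (b) the orthonormalized parallel rule (9), for any $r$;
- (c) the parallel rule (7), for $r=1$.

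For every initial state outside a Lebesgue null set, the iteration is defined for all $k$ and converges to a principal point $(U_\infty,V_\infty)$. Moreover,
$$\limsup_{k\to\infty}\|(U_k,V_k)-(U_\infty,V_\infty)\|^{1/k}\le\gamma<1,\tag{10}$$
where
$$\gamma=\begin{cases}\max\{|1-2\eta|,\ a+\eta\rho\}&\text{for (7)},\\[2pt] \max\left\{|1-2\eta|,\ \tfrac14\left(\eta\rho+\sqrt{\eta^2\rho^2+4a}\right)^2\right\}&\text{for (8)},\\[2pt] a+\eta\rho&\text{for (9)}.\end{cases}$$
In case (a), *every* trajectory starting in $\Omega$ stays in $\Omega$ and converges to a stationary point.

*Proof:* See Appendices C–F.

Case (c) rests on the following property, which needs no gap assumption.

**Lemma 5.1:** Let $r=1$, and let $C$ have $m$ distinct nonzero singular values. Along any trajectory of (7), the scalar $U_k^TCV_k$ changes sign at most $m-1$ times.

*Proof:* See Appendix F.

For (7) with arbitrary $r$, we have an explicit domain of attraction. Put $\omega_\eta=1$ for $\eta\le1/2$ and $\omega_\eta=4a\eta$ otherwise. Let
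$$\omega=\min\{\omega_\eta,\ \lambda_{\min}(U_0^TU_0),\ \lambda_{\min}(V_0^TV_0)\}.$$

**Theorem 5.2:** If the initial alignment satisfies
$$\delta_0>\frac{\eta}{2a\omega+\eta},\tag{11}$$
then (7) stays in $\Omega$ and converges to a stationary point. The limit is principal, and (10) holds, for almost every such initial state and for every such state with $\delta_0>\rho$.

**Corollary 5.1:** Fix $M,N,r$, a probability density for the initial state, and $\varepsilon>0$. There is $\eta_0>0$, independent of $C$, such that (7) converges to a principal point with probability at least $1-\varepsilon$ for every $\eta\le\eta_0$.

*Proof of Theorem 5.2 and Corollary 5.1:* See Appendix D.

**Remark 5.1:** We do not prove almost-everywhere convergence of (7) for $r\ge2$ outside (11). Nor do we treat a time-varying $C$ or the recursive rule (16) of [2].

## VI. EXAMPLES

**Example 1 (loss of positivity):** For $r=1$ and $s=u^TCv$, one step of (7) gives
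$$s^+=a^2s+\frac{a\eta}{s}\left(\|Cv\|^2+\|C^Tu\|^2\right)+\frac{\eta^2}{s^2}\,u^TCC^TCv.$$
Take $C=\mathrm{diag}(2,1)$, $u=(1,1)^T$, and $v=(-1,2+\varepsilon)^T$. Then $s=\varepsilon$, while $s^+\to-\infty$ as $\varepsilon\downarrow0$. So the domain used in [2] is not invariant at any fixed rate.

**Example 2 (sharpness):** Let $\eta>1$. By the computation in Lemma C.2, every stationary point of (7) or (8) has the eigenvalue $1-2\eta<-1$. By Fact 2.3, almost no trajectory converges to such a point. For (9), take $r=1$ and $C=\mathrm{diag}(1,\rho)$ with $\rho$ near one. The principal point then has the eigenvalue $1-\eta(1+\rho)<-1$, with the same consequence. At $\eta=1$, rules (7) and (8) already fail for $M=N=1$, where they give $u^+=1/u$.

**Example 3:** The matrix in Simulation 1 of [2] has singular values $10$, $10^{-1}$, and $10^{-3}$, each of multiplicity three. There $r=6$ and $\eta=0.49$. For this matrix, (8) and (9) converge from almost every state with $\gamma<0.515$. Rule (7) does so from every orthonormal state with $\delta_0>0.325$.

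## VII. CONCLUSION

The NQC network admits any fixed learning rate in $(0,1)$ under serial updating, under orthonormalized parallel updating, and under plain parallel updating of one component. No larger upper limit is possible, and the bound on the convergence factor does not involve $\sigma_1/\sigma_r$. Whether plain parallel updating of several components converges almost everywhere remains open.

## APPENDIX A: PROOFS OF FACTS 2.2 AND 2.3

*Fact 2.2:* The values $F(y_k)$ increase to a limit $F_*$. Put $t_k=F_*-F(y_k)$. If some $t_k$ is zero, all later $\epsilon_k$ vanish, so assume $t_k>0$.

The Łojasiewicz inequality (see [8]) states that every point $y$ has a neighborhood on which $|F-F(y)|^{1-\theta}\le\mathrm{const}\,\|\nabla F\|$ for some $\theta\in(0,1)$. Cover the limit points of $y_k$ by finitely many such neighborhoods, and take the smallest $\theta$. Then $t_k^{1-\theta}\le\mathrm{const}\,\epsilon_k$ for large $k$. By concavity,
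$$t_k^\theta-t_{k+1}^\theta\ge\theta t_k^{\theta-1}\kappa\epsilon_k^2\ge\mathrm{const}\,\epsilon_k.$$
Summation proves the claim.

*Fact 2.3:* Outside a null set the map is a local diffeomorphism. This proves the statement on preimages.

At an unstable fixed point, split local coordinates as $\xi=(\xi_u,\xi_c)$, where $\xi_u$ belongs to the eigenvalues of modulus greater than one. Choose norms and numbers $1<\alpha<\beta$ such that the derivative expands $\xi_u$ by at least $\beta$ and $\xi_c$ by at most $\alpha$. On a small ball, the nonlinear remainder has Lipschitz constant at most $(\beta-\alpha)/2$ in the maximum of the two norms.

Suppose two orbits remain in this ball, and their initial difference satisfies $\|\xi_u\|\ge\|\xi_c\|$. This inequality persists, and $\|\xi_u\|$ grows by at least the factor $(\alpha+\beta)/2>1$ per step. Boundedness forces the orbits to coincide. The points whose orbits remain in the ball therefore lie on a Lipschitz graph over a subset of the $\xi_c$-space, which is a null set.

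Countably many such balls cover all unstable fixed points. An orbit converging to one of these points eventually remains in one of the balls. Taking preimages completes the proof. ∎

## APPENDIX B: PROOFS OF LEMMA 3.1 AND THEOREM 3.1

*Lemma 3.1:* Let $\phi_i$ be the principal angles between $[K_U^{1/2}U']$ and $[K_U^{-1/2}CV]$. The first term of (4) equals
$$\ln\det(V^TC^TK_U^{-1}CV)+\sum_i\ln\cos^2\phi_i.$$
It is maximal when all $\phi_i=0$, that is, when $[U']=[K_U^{-1}CV]$. We have $-\ln\cos^2\phi\ge\phi^2$. Since $\eta I\le K_U\le I$, the action of $K_U^{-1/2}$ on subspaces is uniformly Lipschitz. The second term is treated in the same way, and (6) follows.

*Theorem 3.1:* Stationarity follows from (6) and the symmetry of $\Psi$. Choose principal bases, so that $U^TU'=\mathrm{diag}(c_i)$ and $V^TV'=\mathrm{diag}(\tilde c_j)$ with nonincreasing entries in $[0,1]$. The matrices $B=U'^TCV$ and $B'=U^TCV'$ are invertible. Put
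$$g(c)=\frac{\eta c}{1-ac^2},\qquad \Gamma=\mathrm{diag}\,g(c_i),\qquad \tilde\Gamma=\mathrm{diag}\,g(\tilde c_j).$$

By (5), $CV=K_UU'\Theta$ for some $\Theta$. Multiplying by $U^T$ and by $U'^T$ and eliminating $\Theta$ gives $U^TCV=\Gamma B$. The other three subspace relations in $Tx=x'$ and $Tx'=x$ are used in the same way. Altogether,
$$U^TCV=\Gamma B=B'\tilde\Gamma,\qquad U'^TCV'=\Gamma B'=B\tilde\Gamma.\tag{B.1}$$
Entrywise, these relations imply
$$\left(g(c_i)^2-g(\tilde c_j)^2\right)B_{ij}=\left(g(c_i)^2-g(\tilde c_j)^2\right)B'_{ij}=0,$$
$$\left(g(c_i)+g(\tilde c_j)\right)(B_{ij}-B'_{ij})=0.$$
The function $g$ is strictly increasing and $g(0)=0$. Hence $B$, $B'$, and the matrices in (B.1) are block diagonal, with one block for each value of the cosine. The blocks are square by invertibility. On a block with positive cosine, $B=B'$.

Since $x\ne x'$, some block has cosine $c<1$. We may make $B$ and $B'$ positive diagonal on it. If $c>0$, use the SVD of their common block, rotating $U,U'$ together and $V,V'$ together. If $c=0$, the four bases of the block can be rotated independently.

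Let $u,u',v,v'$ be the first columns of this block, and let $b,b'>0$ be the corresponding entries of $B,B'$. Write $g=g(c)$, $w=1+t^2$, and $z=2t$. Replace these columns by
$$u+tu',\qquad u'+tu,\qquad v+tv',\qquad v'+tv,$$
each divided by $\sqrt{w+cz}$. All four bases remain orthonormal. In each determinant of (4), only one diagonal factor changes. The cosine becomes $(cw+z)/(w+cz)$, and by (B.1) the entries $b,b'$ become
$$b(t)=\frac{b+tg(b+b')+t^2b'}{w+cz},\qquad b'(t)=\frac{b'+tg(b+b')+t^2b}{w+cz}.$$
Their product is at least $bb'(w+gz)^2/(w+cz)^2$. For $c>0$ this is an equality, since $b=b'$. For $c=0$ it follows from $g=0$ and $b^2+b'^2\ge2bb'$. Hence, for small $t$,
$$\Psi(t)-\Psi(0)\ge2\ln\frac{(1-ac^2)(w+gz)^2}{(w+cz)^2-a(cw+z)^2}.$$
On expanding, the numerator exceeds the denominator by
$$\frac{a(1-c^2)^2}{1-ac^2}\,z^2.$$
Therefore $\Psi''(0)>0$.

In local coordinates, write the Hessian at $(x,x')$ as
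$$\begin{pmatrix}-H_1&F\\F^T&-H_2\end{pmatrix}.$$
By (6), $H_1,H_2>0$. Differentiating the optimality condition for $T$ shows that its derivative is $H_2^{-1}F^T$ at $x$ and $H_1^{-1}F$ at $x'$. So the eigenvalues of the derivative of $T^2$ at $x$ are the squared singular values of $H_1^{-1/2}FH_2^{-1/2}$. If all were at most one, the Hessian would be negative semidefinite, a contradiction. ∎

## APPENDIX C: THE WEIGHT NORMS AND THE LINEARIZATION

Let $G=U^TU$, $h(t)=at+\eta/t$, and $E=\eta(aG+\eta I)^{-1}$. By (3),
$$\mathcal L(U,V)=\bar U\,h(G^{1/2})+\eta XG^{-1/2}=(\bar U+XE)\,h(G^{1/2}).\tag{C.1}$$
The analogous formula holds for $\mathcal R$.

**Lemma C.1:** Let $U_0$ have rank $r$, and let $U_k$ follow (C.1) with any matrices $X_k$ such that $\bar U_k^TX_k=0$.

1. We have $G_{k+1}\ge h(G_k^{1/2})^2\ge4a\eta I$.
2. If $X_k$ is bounded, then so is $U_k$.
3. If $\sum\|X_k\|<\infty$, then $U_k$ converges to a matrix with orthonormal columns.

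*Proof:* The first claim follows from orthogonality and $h\ge2\sqrt{a\eta}$. It bounds $G_k^{-1}$. Hence bounded $X_k$ gives $\|U_{k+1}\|\le a\|U_k\|+\kappa$, which proves the second claim.

For the third, let $\ell_k$ be the largest absolute logarithm of a singular value of $U_k$. These numbers are bounded. The function $y\mapsto\ln(ae^y+\eta e^{-y})$ vanishes at zero and has derivative in $(-1,1)$. By (C.1) and Weyl's perturbation inequality, $\ell_{k+1}\le\theta\ell_k+\kappa\|X_k\|$ for some $\theta<1$. Thus $\sum\ell_k<\infty$. Finally, $\|U_{k+1}-U_k\|\le\kappa'(\ell_k+\|X_k\|)$. ∎

**Lemma C.2:**

1. The maps (7), (8), and $T$ satisfy the hypothesis of Fact 2.3.
2. Every nonprincipal stationary point is unstable for each of them.
3. If (7) or (8) converges to a principal point, then (10) holds. If the subspaces of (9) converge to the PSS, then its weights converge and (10) holds.

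*Proof:* The rules commute with $(U,V)\mapsto(UQ_1,VQ_2)$ for orthogonal $Q_1,Q_2$. By (2), at a stationary point we may therefore choose coordinates in which
$$C=\begin{pmatrix}S&0\\0&C_2\end{pmatrix},\qquad U=\binom I0,\qquad V=\binom I0.$$
Here $S=\mathrm{diag}(s_i)>0$, and $C_2$ is rectangular diagonal with entries $t_j\ge0$. At a principal point all ratios $\varrho=t_j/s_i$ are at most $\rho$. At any other stationary point some ratio exceeds one.

Perturb to $U=\binom{I+A}{Z}$ and $V=\binom{I+B}{W}$. To first order, (7) gives
$$A^+=aA-\eta A^T,\qquad B^+=aB-\eta B^T,$$
$$Z^+=aZ+\eta C_2WS^{-1},\qquad W^+=aW+\eta C_2^TZS^{-1}.$$
For (8), replace $Z$ by $Z^+$ in the last equation. For $T$, keep only the equations for $Z,W$.

The symmetric parts of $A,B$ have eigenvalue $1-2\eta$. The skew parts have eigenvalue $1$ and correspond to the rotations $Q_1,Q_2$. Each coupled pair $(Z_{ji},W_{ji})$ has eigenvalues
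$$a\pm\eta\varrho\quad\text{for (7) and }T,\qquad \tfrac14\left(\sqrt{\eta^2\varrho^2+4a}\pm\eta\varrho\right)^2\quad\text{for (8)}.$$
The latter are the roots of $(\mu-a)^2=\eta^2\varrho^2\mu$, which is Young's relation [12]. Uncoupled entries have eigenvalue $a$. In both cases the larger eigenvalue increases strictly with $\varrho$, and it equals $a$ at $\varrho=0$ and $1$ at $\varrho=1$. This proves claim 2.

For claim 3, pass to the induced smooth map of the pairs $(UU^T,VV^T)$. This removes the rotations and identifies all principal points. The spectral radius at the resulting fixed point is at most $\gamma$, so the pairs converge with asymptotic factor at most $\gamma$. The length of a weight update is bounded by a constant times the distance of the pair from this fixed point. Summing the updates gives (10).

For claim 1, the inverse terms in $\mathcal L$ and $\mathcal R$ are homogeneous of degree $-1$. Their derivatives at $(tU,tV)$ tend to zero as $t\to\infty$. Thus the Jacobian determinants of (7) and of each half-step of (8) are nonzero rational functions.

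The map $T$ is rational in the graph coordinates $(Z,W)$ centered at a stationary point, and these coordinates omit only a null set. It suffices to find one stationary point with $a\pm\eta\varrho\ne0$ for all ratios. For $\eta\le1/2$, take a principal point. For $\eta>1/2$, take one belonging to the $r$ smallest nonzero singular values. There each ratio is zero or at least one, whereas $0<a/\eta<1$. ∎

## APPENDIX D: PROOFS OF THEOREM 5.1(a), THEOREM 5.2, AND COROLLARY 5.1

Suppose $E\le eI$ with $e\le1$, and put $p=\det(I+XEX^T)-1$. Expanding in the eigenvalues of $XEX^T$ gives
$$p\ge\lambda_{\min}(E)\|X\|_F^2,\qquad \det(I+XE^2X^T)\le\det(I+eXEX^T)\le1+ep.\tag{D.1}$$
Let
$$\alpha_0=\wedge\bar U,\qquad \beta_0=\wedge\bar V,\qquad \alpha=\wedge(\bar U+XE),\qquad \mathcal C=(\wedge C)/\det\bar S.$$
The spectral norm of $\mathcal C$ is $1/\delta$. Since $C\bar V=(\bar U+X)\bar S$, Fact 2.1 and (D.1) give
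$$\alpha^T\mathcal C\beta_0=1+p,\qquad \alpha^T\alpha_0=1,\qquad \|\alpha\|^2\le1+ep.\tag{D.2}$$

*Theorem 5.1(a):* We may always take $e=1$. By (C.1) and (D.2), a left half-step multiplies $\delta$ by $(1+p)/\|\alpha\|\ge\sqrt{1+p}$. The same holds on the right. So all half-steps stay in $\Omega$, and their subspaces stay in the compact set $\{\delta\ge\delta_0\}$.

On this set $X$ and $Y$ are bounded. By Lemma C.1, the weights are bounded, so $\lambda_{\min}(E)$ is bounded below. Put
$$\epsilon_k=\|X(U_k,V_k)\|_F+\|Y(U_{k+1},V_k)\|_F.$$
By (D.1), a full step increases $\ln\delta$ by at least $\kappa\epsilon_k^2$. The gradient norm is Lipschitz on the compact set, and the left half-step moves the subspace by at most $\|X\|_F$. Hence the gradient at step $k$ has norm at most $\kappa'\epsilon_k$.

Fact 2.2 gives $\sum\epsilon_k<\infty$. By Lemma C.1, the weights converge to an orthonormal pair in $\Omega$ with $X=Y=0$, which is stationary. Fact 2.3 and Lemma C.2 give the remaining assertions.

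*Theorem 5.2:* For $\eta\le1/2$ we have $h(t)\ge\min(t,1)$. Together with Lemma C.1, this shows that both Gram matrices remain at least $\omega I$, for every $\eta\in(0,1)$. We may thus take $e=\eta/(a\omega+\eta)$ for both networks. Condition (11) becomes
$$1-\frac e{2\delta_0}>\frac e2.\tag{D.3}$$

Define $\beta,q$ for the right network as $\alpha,p$ were defined for the left. By (D.2), $\|\alpha-\alpha_0\|^2\le ep$ and $\|\beta-\beta_0\|^2\le eq$. Therefore
$$\alpha^T\mathcal C\beta=1+p+q+(\alpha-\alpha_0)^T\mathcal C(\beta-\beta_0)\ge1+\left(1-\frac e{2\delta}\right)(p+q).$$
Dividing by $\|\alpha\|\|\beta\|\le1+e(p+q)/2$ gives, for $\delta\ge\delta_0$,
$$\frac{\delta^+}{\delta}\ge\frac{1+(1-e/(2\delta_0))(p+q)}{1+(e/2)(p+q)}.$$
By (D.3) and induction, $\delta$ never decreases. As in the serial case, $X$, $Y$, and the weights are bounded, and $\ln\delta$ increases by at least $\kappa(\|X\|_F+\|Y\|_F)^2$ per step. Fact 2.2 and Lemma C.1 give convergence to a stationary point. If $\delta_0>\rho$, this point is principal. Fact 2.3 and Lemma C.2 give the rest.

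*Corollary 5.1:* The right side of (11) tends to zero almost surely as $\eta\to0$, and it does not involve $C$. It suffices to show that $\Pr(\delta_0\le t)\to0$ as $t\to0$, uniformly in $C$.

We have $\delta_0=|\alpha_0^TA\beta_0|$, where $A=(\wedge C)/(\sigma_1\cdots\sigma_r)$ has spectral norm one. If uniformity failed, a convergent subsequence of such matrices would give $A\ne0$ with $\Pr(\alpha_0^TA\beta_0=0)>0$. This is impossible, since $(\wedge U)^TA(\wedge V)$ is a nonzero polynomial. ∎

## APPENDIX E: PROOF OF THEOREM 5.1(b)

Null sets of $\mathcal G$ pull back to null sets of initial weights. By Lemma C.2 and Fact 2.3, almost every orbit $x_k$ of $T$ avoids $\det(U^TCV)=0$. So (9) is almost surely defined for all $k$.

By symmetry and (6),
$$\Psi(x_{k+1},x_{k+2})-\Psi(x_k,x_{k+1})\ge\kappa\,d(x_k,x_{k+2})^2.$$
All consecutive pairs, in either order, lie in the compact set $\{\Psi\ge\Psi(x_0,x_1)\}$. At $(x_k,x_{k+1})$, the gradient of $\Psi$ in its second argument vanishes. The gradient in its first argument vanishes at $(x_{k+2},x_{k+1})$. By Lipschitz continuity,
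$$\|\nabla\Psi(x_k,x_{k+1})\|\le\kappa'd(x_k,x_{k+2}).$$

Fact 2.2, applied on $\mathcal G\times\mathcal G$, gives $\sum d(x_k,x_{k+2})<\infty$. Thus $x_{2k}\to x$ and $x_{2k+1}\to x'$, with $\Psi(x,x')$ finite. By continuity, $Tx=x'$ and $Tx'=x$.

If $x\ne x'$, then $x$ is unstable for $T^2$ by Theorem 3.1. If $x=x'$, then $\det S\ne0$, and the relations $[U+\eta X]=[U]$ and $[V+\eta Y]=[V]$ give $X=Y=0$. In that case $x$ is stationary, and by Lemma C.2 it is either principal or unstable for $T^2$. The map $T^2$ inherits the hypothesis of Fact 2.3 from $T$. Hence almost every orbit converges to the PSS, and Lemma C.2 gives (10). ∎

## APPENDIX F: PROOFS OF LEMMA 5.1 AND THEOREM 5.1(c)

Let $u_i,v_i$ be the coordinates of the weights along the singular vectors with $\sigma_i>0$. With $s=\sum\sigma_iu_iv_i$ and $t_i=\eta\sigma_i/s$, rule (7) reads
$$u_i^+=au_i+t_iv_i,\qquad v_i^+=av_i+t_iu_i.\tag{F.1}$$
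Coordinates in the null spaces are multiplied by $a$. From (F.1),
$$u_i^+v_i^+=(a^2+t_i^2)u_iv_i+at_i(u_i^2+v_i^2).\tag{F.2}$$

*Lemma 5.1:* Let $\lambda_1>\cdots>\lambda_m>0$ be the distinct values of $\sigma_i^2$, called the nodes. For functions on the nodes, write $\langle f,y\rangle=\sum_lf(\lambda_l)y(\lambda_l)$. Let $d_k(\lambda)$ be the sum of $\sigma_iu_iv_i$ over $\sigma_i^2=\lambda$ at step $k$. By (F.2),
$$s_k=\langle1,d_k\rangle,\qquad \mathrm{sgn}(s_k)\,(d_{k+1}-\varphi_kd_k)\ge0,\qquad \varphi_k(\lambda)=a^2+\frac{\eta^2\lambda}{s_k^2}.$$

Suppose there are at least $m$ sign changes. Let $k_0=0$, and let $k_1<\cdots<k_m$ be the first $m$ times at which the sign differs from the preceding one. Put
$$P_j=\prod_{k<k_j}\varphi_k,\qquad y_j=\mathrm{sgn}(s_{k_j})\,d_{k_j}/P_j.$$
Iterating the inequality over a run of constant sign gives
$$\langle P_j,y_j\rangle>0,\qquad y_j+y_{j+1}\le0\ \text{ at every node}.\tag{F.3}$$

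We use a classical variation-diminishing argument (see [13]). Multiplying a polynomial by a linear factor with positive coefficients does not increase the number of sign changes of its coefficients. Adding a constant increases that number by at most one. Writing a combination of $P_j,\dots,P_{j+l}$ in nested form and applying Descartes' rule, we see that a nonzero such combination has at most $l$ positive zeros, counted with multiplicity.

For $0\le l\le m$ and $0\le j\le m-l$, we construct $Q_j^l\in\mathrm{span}(P_j,\dots,P_{j+l})$ such that

1. its coefficient of $P_{j+l}$ has sign $(-1)^l$;
2. it vanishes at $\lambda_1,\dots,\lambda_l$;
3. $\langle Q_j^l,y_j\rangle>0$.

By the zero bound, $\lambda_1,\dots,\lambda_l$ are then its only positive zeros, and they are simple. Its sign at $+\infty$ is $(-1)^l$. So it is positive at all remaining nodes.

Start with $Q_j^0=P_j$. For $l<m$, set
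$$Q_j^{l+1}=Q_j^l-\frac{Q_j^l(\lambda_{l+1})}{Q_{j+1}^l(\lambda_{l+1})}\,Q_{j+1}^l.$$
The quotient is positive, so properties 1 and 2 hold. Since $Q_{j+1}^l\ge0$ on the nodes, (F.3) gives
$$\langle Q_{j+1}^l,y_j\rangle\le-\langle Q_{j+1}^l,y_{j+1}\rangle<0.$$
This proves property 3. Finally, $Q_0^m$ vanishes at every node, which contradicts property 3. ∎

*Theorem 5.1(c):* Put $p_i=u_i+v_i$ and $q_i=u_i-v_i$. By Lemma C.2 and Fact 2.3, we may assume that $s$, $p_1$, and $q_1$ never vanish. By Lemma 5.1, $s_k$ eventually has constant sign. The rule commutes with $v\mapsto-v$, so we take this sign to be positive and consider only large $k$.

By (F.1), $p_i^+=(a+t_i)p_i$ and $q_i^+=(a-t_i)q_i$. Define
$$\tau=\frac{s}{\eta\sigma_1}>0,\qquad w=\frac1{p_1},\qquad \zeta=\frac{q_1^2}{p_1^2}.$$
Let $z$ collect $p_i,q_i$ for $i\ge2$ and the null-space coordinates, all divided by $p_1$. Then
$$z^+=\Lambda(\tau)z,\qquad w^+=\frac{\tau w}{1+a\tau},\qquad \zeta^+=\left(\frac{1-a\tau}{1+a\tau}\right)^2\zeta.\tag{F.4}$$
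Here $\Lambda(\tau)$ is diagonal, with entries $(a\tau\pm\sigma_i/\sigma_1)/(1+a\tau)$ and $a\tau/(1+a\tau)$. Its spectral norm is at most $(a\tau+\rho)/(a\tau+1)$. The identity $4s=\sum\sigma_i(p_i^2-q_i^2)$ becomes
$$4\eta\tau w^2=1-\zeta+Q(z),\tag{F.5}$$
where $Q$ is a fixed quadratic form.

Both $\|z_k\|$ and $\zeta_k$ are nonincreasing, so $\tau_kw_k^2$ is bounded. If $\tau_k\to\infty$, then $|w_{k+1}/w_k|\to1/a>1$, contradicting this bound. Hence $\tau_k$ has a bounded subsequence, and $z_k\to0$. By (F.5), $\zeta_k$ tends to a limit $\zeta_\infty\le1$.

*Case 1: $\zeta_\infty<1$.* By (F.5), $b_k=1/(\tau_kw_k^2)$ has a finite positive limit. We have $|p_1^+|=a|p_1|+b_k/|p_1|$. This bounds $|p_1|$ away from zero, and then from above. So $\tau_k$ stays in a compact subset of $(0,\infty)$, and $z_k,\zeta_k\to0$ exponentially by (F.4). The subspaces therefore converge exponentially to the PSS, and $X_k,Y_k$ are summable. Lemmas C.1 and C.2 give the conclusion.

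*Case 2: $\zeta_\infty=1$.* We show that this case occurs only on a null set. Since $\zeta_{k+1}/\zeta_k\to1$, we have $\min(\tau_k,1/\tau_k)\to0$. Thus, for large $k$, either $\tau_k<a/2$ or $\tau_k>1/(2a)$.

In the second event all $t_i<2a$, so (F.2) gives $\tau_{k+1}\ge a^2\tau_k>a/2$. That event would then persist and force $\tau_k\to\infty$, which was excluded. Hence $\tau_k\to0$, and by (F.4), $\xi_k=(z_k,w_k)\to0$.

Let $\mathcal N$ be the Borel set of states whose whole forward orbit satisfies $\|\xi_k\|\le\varepsilon$ and $0<\tau_k\le\varepsilon$. Every trajectory in Case 2 enters $\mathcal N$. Put
$$\ell(\xi,\tau)=\ln\left(1+Q(z)-4\eta\tau w^2\right).$$
Its gradient vanishes at the origin. By (F.4) and (F.5),
$$4\,\mathrm{artanh}(a\tau_k)=\ell(\xi_k,\tau_k)-\ell(\xi_{k+1},\tau_{k+1}).\tag{F.6}$$

Take two orbits in $\mathcal N$ with the same $\xi_0$. Let $\Delta_\xi$ and $\Delta_\tau$ be the suprema over $k$ of their differences in $\xi_k$ and $\tau_k$. From (F.4) and (F.6),
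$$\Delta_\xi\le(\rho+\kappa\varepsilon)\Delta_\xi+\kappa\varepsilon\Delta_\tau,\qquad 4a\Delta_\tau\le\kappa\varepsilon(\Delta_\xi+\Delta_\tau),$$
with $\kappa$ independent of small $\varepsilon$. For sufficiently small $\varepsilon$, both suprema vanish. So on $\mathcal N$, the vector $\xi_0$ determines $\tau_0$, and by (F.5) it determines $q_1^2$.

The vector $\xi_0$ involves only the coordinates other than $q_1$. Each line parallel to the $q_1$-axis therefore meets $\mathcal N$ in at most two points. By Fubini's theorem, $\mathcal N$ is null. By Fact 2.3, almost no trajectory enters $\mathcal N$ or its image under $v\mapsto-v$. ∎
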